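# Score Tests and the Allocation of Power

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to absolute constants, how a goodness-of-fit test can divide its local power among directions of departure. We work in the Gaussian limit of a semiparametric testing problem, and measure the allocation by the curvature of the power function at the null. We consider tests of level at most 1/4 with symmetric convex acceptance regions, which include the Kolmogorov-Smirnov, Cramér-von Mises, $\chi^2$ and Bickel-Rosenblatt forms. On a sieve of any finite dimension, a weighted Cramér-von Mises test achieves a prescribed allocation at the smallest possible level. No test in the class achieves it at more than a constant times the level of a weighted maximum test, and weighted $\ell_p$ statistics achieve it exactly at every level between these two. The main step is a dimension-free influence inequality of Talagrand's type for symmetric convex sets in Gauss space. We also bound the dimension of a sieve that reproduces the verdict of a test.

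## 1. Introduction

An omnibus test examines some departures from a model closely and others hardly at all. Bickel, Ritov and Stoker (1998, 2006) made this the organizing principle for tests of semiparametric hypotheses. They built tests from a process of efficient scores, and showed how the choice of statistic either concentrates power or diffuses it. Their approach raises a design question. If an investigator states how much power is wanted in each direction, is there a score test that delivers it?

In this paper we answer the question for local power. A two-sided test has orthogonal principal directions, with local Pitman efficiencies $e_1\ge e_2\ge\cdots$ relative to the score tests aimed at those directions. Let the level be $\alpha\le1/4$ and put $\ell=\log(1/\alpha)$. We show that in the Gaussian limit every test with a symmetric convex acceptance region satisfies

$$\sum_j\min(e_j,\ell e_j^2)\le C,\qquad\qquad \sum_j\frac{e_j}{1+\ell^{-1}\log(1/e_j)}\ge\frac1C, \tag{1.1}$$

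where $C$ is an absolute constant. Conversely, any finite list of efficiencies that satisfies (1.1) with $C$ and $1/C$ interchanged is achieved exactly, by a statistic that we construct. Thus there is a ceiling on power and a floor under it, and up to constants there is no other restriction. Quadratic statistics lie on the ceiling and maximum statistics on the floor. The floor is the difficult part.

The study of principal directions goes back to Durbin and Knott (1972) and Neuhaus (1976) for the Cramér-von Mises test, and to Milbrodt and Strasser (1990) for the Kolmogorov-Smirnov test. Janssen (1995) showed that the curvature of a general test is a Hilbert-Schmidt operator. Janssen (2000) showed that power is nearly flat on balls orthogonal to a finite-dimensional subspace; see Escanciano (2009) for specification tests. These results limit power from above, and do not describe which allocations occur. Uniform power over a given set of alternatives is a different question, recently studied by Abdalla, Paouris and Vershynin (2026).

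The closest work on the floor comes from convex geometry. The S-inequality of Latała and Oleszkiewicz (1999) implies $\sum e_j\ge1$. De, Nadimpalli and Servedio (2022) studied the curvature under the name of convex influence. At a fixed level, their analogue of the theorem of Kahn, Kalai and Linial (1988) gives $\sum e_j\ge c\sqrt{\log(1/e_1)}$ for small $e_1$. We obtain the sharp order $\log(1/e_1)$, and more generally the analogue of Talagrand's (1994) inequality, in which each direction carries its own logarithm. Keller, Mossel and Sen (2012) proved such an inequality for geometric influences, which measure boundary area along fixed coordinate axes and do not measure power.

Section 2 sets out the framework, and Section 3 describes the two extreme tests. Section 4 contains the main results. Section 5 proves the influence inequality, and Section 6 applies the same tools to sieve approximation. Section 7 concludes, and the lemmas are proved in the Appendix.

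## 2. The Framework and Some Examples

Let $\mathcal H$ be a separable Hilbert space of directions. In applications it is the orthogonal complement of the tangent space of the null hypothesis. In the limit experiment we observe a Gaussian score process $Z(a)$, $a\in\mathcal H$, with covariance $\langle a,a'\rangle$. Under the local alternative $h$ its mean is $\langle a,h\rangle$. The symbols $P$ and $E$ refer to $h=0$.

A test is a function $f$ of $Z$ with values in $[0,1]$. It has level $\alpha=Ef\in(0,1)$ and power function $\beta(h)$. We call the test *convex* if, for a countable set $\mathcal A\subset\mathcal H$,

$$f=1\Big\{\sup_{a\in\mathcal A}|Z(a)|>1\Big\}. \tag{2.1}$$

In finite dimension these are the tests whose acceptance region is closed, convex and symmetric about the origin. Convexity is also what admissibility requires there (Birnbaum, 1955).

**Example 2.1 (Dimension Reduction in Regression).** *Let $W=(U,V)$, and consider the hypothesis $E(Y|W)=E(Y|U)$. The directions are $[b(W)-E(b(W)|U)][Y-E(Y|U)]$. Bickel, Ritov and Stoker (1998, Theorems 6.2 and 7.1) give smoothness and entropy conditions under which their sieve estimate of the score process converges to $Z$, and the local power of their tests converges to $\beta$.*

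**Example 2.2 (Four Types of Statistic).** *A Kolmogorov-Smirnov test has the form (2.1), with the critical value absorbed into $\mathcal A$. So does a Cramér-von Mises test, because an $L_2$ norm is a supremum of linear functionals. For each fixed bandwidth, the $\chi^2$ and Bickel-Rosenblatt tests are further instances.*

The *curvature* $K$ and the *allocation* $\Lambda$ of a test are the symmetric operators given by

$$\langle Kh,h\rangle=E\big[f\cdot(Z(h)^2-|h|^2)\big],\qquad \Lambda=K/(1-\alpha).$$

For a convex test, $\beta(th)=\alpha+\tfrac12t^2\langle Kh,h\rangle+o(t^2)$. Also $I-\Lambda$ is the covariance of $Z$ given acceptance. Bessel's inequality gives $\|K\|_{HS}^2\le2\alpha(1-\alpha)$, and Lemma 5.1 below shows that $K\ge0$. Thus $\Lambda$ has an orthonormal eigenbasis, with eigenvalues $\lambda_j\in[0,1)$. We list the positive eigenvalues in decreasing order, and write $Z_j$ for the coordinates of $Z$ in this basis.

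The two-sided score test of level $\alpha$ in a single direction has the eigenvalue

$$\lambda^*(\alpha)=\frac{2z\varphi(z)}{1-\alpha},\qquad z=\Phi^{-1}(1-\alpha/2).$$

By the Neyman-Pearson lemma, no test of that level has a larger one. The local efficiencies are $e_j=\lambda_j/\lambda^*(\alpha)\in[0,1]$.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$. Norms without a subscript are in $L_2$, and $\gamma$ is standard Gaussian measure.

## 3. Two Extreme Tests

The function $\lambda^*$ increases continuously from $0$ to $1$, and $\lambda^*(a)\sim2a\log(1/a)$ as $a\to0$. Hence its inverse $a(\lambda)$ satisfies

$$a(\lambda)\asymp\psi(\lambda)\equiv\frac{\lambda}{\log(e/\lambda)},\qquad 0<\lambda<1.$$

Suppose that we test each coordinate separately, the $j$th at level $a(\lambda_j)$, and reject if any of these tests rejects. The coordinates remain independent given acceptance. So this *maximum test* has the eigenvalues $\lambda_j$, and its level is

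$$\alpha_\infty=1-\prod_j\big(1-a(\lambda_j)\big)\asymp\min\Big(1,\sum_j\psi(\lambda_j)\Big). \tag{3.1}$$

At the other extreme is the *quadratic test*, which rejects for large values of $\sum w_jZ_j^2$. It pools weak evidence from many coordinates.

At a fixed level and with $d$ directions treated alike, the maximum test has efficiency of order $(\log d)/d$ in each. The quadratic test has efficiency of order $d^{-1/2}$. We will see that every convex test with $d$ equal efficiencies lies between these orders.

A general convex test need not have any preferred coordinates. If the faces of the acceptance region are in general position, each directional derivative of $f$ is spread over the whole boundary. The usual proof of Talagrand's inequality needs derivatives that are concentrated on small sets, and so gives nothing. We use instead the fact that small total curvature forces most normals of the boundary to lie near a limited number of lines.

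## 4. The Attainable Allocations

### 4.1. Main Results

**Theorem 4.1.** *Let $\mathcal H$ have finite dimension $d$, and let $\Lambda$ be any symmetric operator with eigenvalues $\lambda_1,\dots,\lambda_d$ in $(0,1)$. Let $Z_j$ be the coordinates in an eigenbasis.*

*(i) For each $p\in[2,\infty]$ there is a unique $t\in\mathbf R^d$ for which the test*

$$\text{reject if }\ \big|(e^{-t_1}Z_1,\dots,e^{-t_d}Z_d)\big|_p>1 \tag{4.1}$$

*has allocation $\Lambda$. Its level $\alpha_p$ is continuous in $1/p$. In particular, $\Lambda$ is achieved exactly at every level in $[\alpha_2,\alpha_\infty]$.*

*(ii) Every test, convex or not, whose allocation is at least $\Lambda$ in the operator order has level at least $\alpha_2$. Equality holds only for the test (4.1) with $p=2$, up to null sets.*

*(iii) Every convex test with allocation $\Lambda$ and level $\alpha\le1/4$ has $\alpha\le C\alpha_\infty$.*

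Part (ii) is a generalized Neyman-Pearson argument, of the kind used by Isaacson (1951). Part (iii) follows from (3.1) and the next theorem, which is our principal result.

**Theorem 4.2.** *In any dimension, finite or infinite, every convex test of level $\alpha\le1/4$ satisfies*

$$\alpha\le C\sum_j\frac{\lambda_j}{\log(e/\lambda_j)}. \tag{4.2}$$

By (3.1), the right side of (4.2) cannot be reduced by more than a constant factor at any allocation for which $\alpha_\infty\le1/4$. Theorem 4.2 is proved in Section 5.

**Proof of Theorem 4.1 (i) and (ii).** Let $\Gamma_p(t)$ be the logarithm of the acceptance probability of (4.1), and let $U_p$ be the unit ball of $\ell_p$. Then

$$\Gamma_p(t)=\sum_jt_j+\log\int_{U_p}(2\pi)^{-d/2}\exp\Big(-\tfrac12\sum_je^{2t_j}y_j^2\Big)\,dy .$$

This function is real analytic in $t$ and jointly continuous in $(1/p,t)$. It is concave in $t$ by the B-theorem, stated as [T3] in the Appendix. Differentiation gives $\partial_j\Gamma_p=1-E(Z_j^2\mid\text{accept})$, and the off-diagonal entries of the allocation vanish by symmetry. So the test has allocation $\Lambda$ exactly when $t$ maximizes

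$$\Gamma_p(t)-\sum_j\lambda_jt_j. \tag{4.3}$$

The acceptance region lies in a box, so $\Gamma_p(t)\le\sum_j\min(t_j,0)$. Hence (4.3) is at most $-\sum_j\min(\lambda_j,1-\lambda_j)|t_j|$, while its value at $0$ is at least $\Gamma_2(0)$. Maximizers therefore exist and lie in a compact set that does not depend on $p$.

Two distinct maximizers would make (4.3) constant on a segment. By analyticity it would then be constant on a line, which is impossible. Uniqueness and joint continuity show that the maximizer, and hence $\alpha_p$, is continuous in $1/p$.

For (ii), let $Q=\sum_jw_jZ_j^2$ be the square of the statistic for $p=2$. Put

$$m=\sum_jw_j(1-\lambda_j)=E(Q\mid Q\le1)<1.$$

If $f$ has level $\alpha$ and allocation at least $\Lambda$, then $E[(1-f)Q]\le(1-\alpha)m$. Thus

$$(1-\alpha)(1-m)\le E[(1-f)(1-Q)]\le E(1-Q)_+=(1-\alpha_2)(1-m).$$

Equality forces $f=1\{Q>1\}$ almost surely. □

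The proof is constructive. The weights come from the concave problem (4.3), and the level is then matched by varying $p$. The use of the B-theorem to position a convex body in this way is close to that of Bobkov (2011).

### 4.2. Efficiencies

The lower endpoint $\alpha_2$ also has an explicit description, given by the following lemma.

**Lemma 4.3.** *Let $\alpha\le1/4$, $\ell=\log(1/\alpha)$ and $\kappa_j=\lambda_j/\alpha$.*

*(a) Every convex test of level $\alpha$ satisfies $\sum_j\min(\kappa_j,\kappa_j^2)\le16\ell$.*

*(b) In the setting of Theorem 4.1, if $\sum_j\min(\kappa_j,\kappa_j^2)\le c\ell$, then $\alpha_2\le\alpha$.*

**Corollary 4.4.** *There is an absolute constant $C$ with the following property for all $\alpha\le1/4$. Every convex test of level $\alpha$, in any dimension, satisfies (1.1). If $e_1,\dots,e_d\in(0,1]$ satisfy (1.1) with $C$ and $1/C$ interchanged, then for any $d$ orthonormal directions some test (4.1) has level $\alpha$ and exactly these efficiencies in these principal directions.*

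**Proof.** For $\alpha\le1/4$ we have $\lambda^*(\alpha)\asymp\alpha\ell$ and $\log(e/\lambda^*(\alpha))\asymp\ell$. With $\lambda_j=e_j\lambda^*(\alpha)$, this gives

$$\kappa_j\asymp\ell e_j,\qquad \psi(\lambda_j)\asymp\frac{\alpha e_j}{1+\ell^{-1}\log(1/e_j)}.$$

Necessity now follows from Lemma 4.3(a) and Theorem 4.2.

For the converse, take $C$ large. The first condition gives $\alpha_2\le\alpha$ by Lemma 4.3(b). The second gives $\sum a(\lambda_j)\ge2\alpha$, so that $\alpha_\infty\ge1-e^{-2\alpha}\ge\alpha$. Apply Theorem 4.1(i). □

### 4.3. The Cost of Spreading Power

The floor has a practical meaning. In finite dimension,

$$\operatorname{tr}K=\frac{d}{d\sigma}Ef(\sigma Z)\Big|_{\sigma=1}.$$

So the total curvature is the sensitivity of the level to a relative error in the critical value. Bickel, Ritov and Stoker (1998, Section 9) met this sensitivity in their simulations, where a small deflation of the bootstrap variance made their Kolmogorov-Smirnov tests reject too often.

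**Corollary 4.5.** *Every convex test of level $\alpha\le1/4$ satisfies $\operatorname{tr}K\ge c\,\alpha\log(e/\lambda_1)$.*

This is immediate from (4.2). The maximum test with equal weights attains this order. Among convex tests whose eigenvalues are all below a given bound, it is therefore the least sensitive to errors of calibration, up to a constant.

## 5. The Influence Inequality

### 5.1. Three Lemmas

Let $f$ be a convex test. In this subsection its level is unrestricted. Expand $f=\sum_\nu\hat f(\nu)H_\nu$ in orthonormal Hermite polynomials of the coordinates $Z_j$. Let $\Pi_n$ be the projection on total degree at most $n$.

For a finite set $B$ of coordinates, put $|\nu|_B=\sum_{j\in B}\nu_j$ and $\tau_B=\sum_{j\in B}K_{jj}$. Let $T^B_\rho$ be the Ornstein-Uhlenbeck operator in these coordinates, which multiplies $H_\nu$ by $\rho^{|\nu|_B}$. For an integer $k\ge1$ define the smoothed partial gradient

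$$G_{B,k}=\nabla_BT^B_\rho f,\qquad \rho^2=1-\frac1{2k}.$$

Note that $\rho^{2k}\ge1/2$. Gaussian integration by parts and the Hermite expansion give

$$|G_{B,k}|\le\sqrt{2k},\qquad E|G_{B,k}|^2=\sum_\nu|\nu|_B\,\rho^{2|\nu|_B}\hat f(\nu)^2\le k\alpha . \tag{5.1}$$

The first lemma says that curvature controls derivatives of every order.

**Lemma 5.1.** *For every unit vector $u$ and every $n\ge1$, $\ \|\partial_u\Pi_nf\|^2\le4n\langle Ku,u\rangle$.*

In particular, $f$ does not depend on coordinates with $\lambda_j=0$.

The second lemma covers the gradient by lines. If the lines may depend on the coordinates outside a set $V$, only the curvature inside $V$ enters the bound.

**Lemma 5.2.** *Let $B\subset V$ be finite sets of coordinates, with $B$ nonempty, and let $G=G_{B,k}$.*

*(a) For every $R\ge1$, $\ E|G|^2\le C\sqrt k\,(\tau_V/R+R\alpha)$.*

*(b) For every $q\ge k$ there is a nonempty set $\mathcal N$ of at most $e^q$ lines through the origin of $\mathbf R^B$, depending measurably on the coordinates outside $V$ only, such that*

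$$E\operatorname{dist}(G,\mathcal N)^2\le C\sqrt{k/q}\,\big(\tau_V+\alpha\log(eq)\big).$$

The third lemma shows that a field which is well covered by lines, and small in each fixed direction, has little weight at low degrees.

**Lemma 5.3.** *Split the coordinates into finite groups $X_0,\dots,X_r$ and a remaining group $X_{r+1}$. Let $m_0,\dots,m_r>0$. Let $\Pi$ be the projection on polynomials that have degree at most $m_i$ in $X_i$ for each $i\le r$ and do not involve $X_{r+1}$.*

*Let $G$ be square integrable with values in $\mathbf R^B$, and suppose that $E\langle\Pi G,u\rangle^2\le\delta$ for all unit vectors $u$. For $i\le r$, let $\mathcal N_i$ be a nonempty set of at most $e^{q_i}$ lines that depends only on $X_{i+1},\dots,X_{r+1}$. Then*

$$\|\Pi G\|^2\le8\sum_{i=0}^r2^i\,E\operatorname{dist}(G,\mathcal N_i)^2+2\|G\|\sqrt\delta\,e^{\Delta},$$

*where $\Delta=\sum_{i=0}^rm_i\big(1+\tfrac12\log(1+q_i/m_i)\big)$.*

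Measuring the complexity of a function by the Gaussian width of its set of gradients is an idea of Eldan (2018). The nested, conditional form used here is what allows eigenvalues of very different sizes to be treated together.

### 5.2. Proof of Theorem 4.2

Let $L_*\ge3$ be an absolute constant, chosen below. Put

$$L_l=2^l\big(\log(1/\alpha)+L_*\big),\qquad l\ge0.$$

Sort the coordinates with $\lambda_j>0$ into the blocks

$$B_0=\{j:\lambda_j>e^{-L_1}\},\qquad B_l=\{j:e^{-L_{l+1}}<\lambda_j\le e^{-L_l}\},\quad l\ge1.$$

These are finite because $K$ is Hilbert-Schmidt. Let $V_l=B_0\cup\dots\cup B_l$, and define

$$\Theta=\sum_l\frac1{L_l}\sum_{j\in B_l}\lambda_j,\qquad \omega(\nu)=\sum_l\frac{|\nu|_{B_l}}{L_l}.$$

For $j\in B_l$ we have $\log(e/\lambda_j)\le3L_l$. Hence $\Theta\le3\sum_j\psi(\lambda_j)$. Also $\sum_l\tau_{V_l}/L_l\le2\Theta$.

**Lemma 5.4.** *There are absolute constants $c_0$ and $C$, not depending on $L_*$, such that if $\alpha\le e^{-L_*}$ or $B_0$ is empty, then*

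$$\sum_{0<\omega(\nu)\le c_0}\hat f(\nu)^2\le C\Theta+C\alpha\,\frac{\log L_*}{L_*}.$$

Fix $L_*$ so that the last term is at most $\alpha/128$. Fix $M$ so that $e^{-2Mc_0}\le1/128$.

If $\alpha>e^{-L_*}$ and $B_0$ is not empty, then $\lambda_1>e^{-4L_*}$, and (4.2) is trivial. It is also trivial if $M\Theta>1$. We exclude both cases.

Let $A_N$ be the diagonal operator that equals $M/L_l$ on $B_l$ for $l\le N$, and is zero elsewhere. Put

$$F_N(x)=Ef(e^{-A_N}x+\xi),$$

where $\xi$ is centered Gaussian with covariance $I-e^{-2A_N}$. The Hermite expansion and Lemma 5.4 give

$$\lim_N\|F_N-\alpha\|^2=\sum_{\nu\ne0}e^{-2M\omega(\nu)}\hat f(\nu)^2\le C\Theta+\frac\alpha{64}. \tag{5.2}$$

If $f(w)=1$, convexity implies $f(w+\xi)+f(w-\xi)\ge1$. Thus $f(e^{-A_N}x)=1$ implies $F_N(x)\ge1/2$. Since $\alpha\le1/4$, Chebyshev's inequality gives

$$Ef(e^{-A_N}Z)\le16\,\|F_N-\alpha\|^2. \tag{5.3}$$

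On the other hand, $s\mapsto1-Ef(e^{-sA_N}Z)$ is log-concave. This is [T3] when $\mathcal A$ is finite, and it follows by a monotone limit in general. Its logarithmic derivative at $s=0$ is $\operatorname{tr}(A_N\Lambda)\le M\Theta$. Therefore

$$Ef(e^{-A_N}Z)\ge1-(1-\alpha)e^{M\Theta}\ge\alpha-2M\Theta. \tag{5.4}$$

Combining (5.2)–(5.4), we obtain $\alpha-2M\Theta\le C\Theta+\alpha/4$. Hence $\alpha\le C\Theta$, which proves (4.2). □

## 6. Sieve Approximation of a Test

The principal directions define a natural sieve. Let $f_N=E(f\mid Z_1,\dots,Z_N)$ and $\tilde f_N=1\{f_N>1/2\}$. The acceptance region of $\tilde f_N$ is symmetric and convex, by [T1]. The next theorem shows that this finite test reproduces the verdict of $f$, and not only its power.

**Theorem 6.1.** *Let $f$ be a convex test of any level, in any dimension, and let $\tau=\operatorname{tr}K$. For $N\ge16$,*

$$P(f\ne\tilde f_N)\le C\left(\frac{(1+\tau)\log\log N}{\log N}\right)^{1/2}.$$

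For a fixed probability of disagreement, a sieve of dimension $\exp\{O(\tau\log(2+\tau)+1)\}$ is thus enough. The maximum of $d$ scores at a fixed level has $\tau$ of order $\log d$, and no $o(d)$ of these scores predict its verdict. So the exponent is right up to the logarithm.

De, Nadimpalli and Servedio (2022) conjectured an analogue of Friedgut's (1998) theorem, with dimension $\exp\{O(\tau/\varepsilon)\}$ for error $\varepsilon$. Theorem 6.1 falls short of this by a logarithmic factor and a factor $1/\varepsilon$ in the exponent.

Related results approximate a Gaussian supremum by a maximum of finitely many terms. See De, Nadimpalli, O'Donnell and Servedio (2024), and Nadimpalli (2026), who also uses the Sudakov and Brascamp-Lieb inequalities. Those results concern the value of the statistic rather than its principal directions.

**Proof.** We have $P(f\ne\tilde f_N)=E\min(f_N,1-f_N)\le2\|f-f_N\|^2$. Put $L=\log N$. We may assume that $L$ is large, that $1+\tau\le L$, and that $K$ has rank greater than $N$. Let $k=\lfloor L/(32\log L)\rfloor$.

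Let $V$ consist of the first $N'>N$ coordinates, and let $B$ consist of those after the $N$th. It suffices to bound, uniformly in $N'$, the sum of $\hat f(\nu)^2$ over the $\nu$ that are supported in $V$ and have $|\nu|_B\ge1$.

For degrees above $k$, apply Lemma 5.2(a) to $G_{V,k'}$ with $R=\sqrt{1+\tau}$. By (5.1), the degrees in $(k'/2,k']$ have weight at most $C\sqrt{(1+\tau)/k'}$. Summing over $k'=2k,4k,\dots$ gives $C\sqrt{(1+\tau)/k}$.

For degrees at most $k$, apply Lemma 5.3 to $G=G_{B,k}$ with $r=0$, $X_0=V$ and $m_0=k$. Take the lines from Lemma 5.2(b), with $q=L^5$. The eigenvalues of $K$ on $B$ are at most $N^{-1/2}$, so Lemma 5.1 allows $\delta=8kN^{-1/2}$. Also $\Delta\le4k\log L\le L/8$. The weight in question is at most

$$2\|\Pi G\|^2\le C/L+CLe^{-L/8}.$$

The two bounds together prove the theorem. □

## 7. Conclusion

We have described the local power allocations that are open to convex score tests of level at most 1/4. On any finite sieve, the weighted $\ell_p$ statistics achieve all of them, apart from a constant factor in the level at the inefficient end. The quadratic and maximum forms, which arose in practice as convenient choices, are the two ends of the whole range.

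Several questions remain. We have not found the best constant in Theorem 4.2, and the converse in Corollary 4.4 is proved only for finitely many directions. One-sided tests are not covered. Finally, the allocation describes power near the null, and it does not determine the power function at larger distances.

## A. Appendix

We use the following published results.

**[T1]** (Prékopa; see Brascamp and Lieb, 1976.) Marginals of log-concave functions are log-concave.

**[T2]** (Brascamp and Lieb, 1976.) If the probability $\mu$ has density $e^{-U}$ with $\nabla^2U>0$, then $\operatorname{Var}_\mu(g)\le E_\mu\langle(\nabla^2U)^{-1}\nabla g,\nabla g\rangle$.

**[T3]** (The B-theorem; Cordero-Erausquelin, Fradelizi and Maurey, 2004.) For a symmetric convex set $D\subset\mathbf R^d$, the function $t\mapsto\gamma(e^{\operatorname{diag}(t)}D)$ is log-concave on $\mathbf R^d$.

**[T4]** (Hypercontractivity; see Janson, 1997.) A Gaussian polynomial $W$ of degree at most $m$, with values in a Hilbert space, satisfies $\|W\|_s\le(s-1)^{m/2}\|W\|_2$ for $s\ge2$. By duality, $\|\Pi_mf\|^2\le3^m\|f\|_{4/3}^2$.

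**[T5]** (Sudakov; see Ledoux and Talagrand, 1991.) If $E\sup_{t\in\mathcal T}\langle t,Z\rangle\le w$, then $\mathcal T$ can be covered by $\exp(Cw^2/\epsilon^2)$ balls of radius $\epsilon$.

**[T6]** (Isoperimetry; see Ledoux and Talagrand, 1991.) With $U_2$ the unit ball, $\gamma(D+sU_2)\ge\Phi(\Phi^{-1}(\gam(D))+s)$ for $s\ge0$, where $\gam(D)$ abbreviates $\gamma(D)$. A 1-Lipschitz function of $Z$ has variance at most 1.

**Proof of Lemma 4.3.** (a) Let $t_j=\min(\kappa_j,1)/4$ on any finite set of coordinates. Given rejection, $Z_j^2-1$ has mean $(1-\alpha)\kappa_j$. Jensen's inequality gives

$$\tfrac34\sum t_j\kappa_j\le\log\Big(\alpha^{-1}E\exp\sum t_j(Z_j^2-1)\Big)\le\ell+2\sum t_j^2 .$$

Since $\tfrac34t_j\kappa_j-2t_j^2\ge\min(\kappa_j,\kappa_j^2)/16$, part (a) follows.

(b) Suppose that $\alpha_2>\alpha$. Let $Q=\sum w_jZ_j^2$ be the quadratic statistic, labelled so that $w_1\ge w_2\ge\cdots$. Put $Y=Q-EQ$, and let $x_\alpha>1$ be the upper $\alpha$ quantile of $Q$. Then

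$$\sum w_j\lambda_j=-E(Y\mid Q\le1)\ge-E(Y\mid Q\le x_\alpha)\ge\alpha E(Y\mid Q>x_\alpha).$$

Hence $\sum w_j\kappa_j\ge E(Y\mid A)$ for every event $A$ with $P(A)\ge\alpha$. We use two such events.

The event $|Z_1|>\Phi^{-1}(1-\alpha/2)$ gives the lower bound $c\ell w_1$.

For the second event, let $n=\lfloor\log_2(1/\alpha)\rfloor$, and split the indices into residue classes modulo $n$. In each class, $\sum w_j^2\ge|w|_2^2/n-w_1^2$. Let $Y_i$ be the part of $Y$ from the $i$th nonempty class, and let $\mu_i$ be its median. By Hölder's inequality and [T4],

$$E(Y_i\mid Y_i>\mu_i)=E|Y_i-\mu_i|\ge\tfrac12E|Y_i|\ge c\|Y_i\|.$$

The event that every $Y_i$ exceeds its median has probability at least $\alpha$. It gives the lower bound $c(\sqrt n\,|w|_2-nw_1)$.

Together these yield $\sum w_j\kappa_j\ge c(\ell w_1+\sqrt\ell\,|w|_2)$. But if $s=\sum\min(\kappa_j,\kappa_j^2)$, then $\sum w_j\kappa_j\le sw_1+\sqrt s\,|w|_2$. This is a contradiction when $s/\ell$ is below a small absolute constant. □

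**Proof of Lemma 5.1.** Both sides are continuous in $f\in L_2$. So we may take $\mathcal A$ finite and work in $\mathbf R^d$.

Let $g=T_\rho(1-f)=e^{-v}$, where $T_\rho$ acts on all coordinates. The function $v$ is even. Its Hessian $H$ is nonnegative by [T1]. Moreover $g(x)\exp\{\rho^2|x|^2/(2(1-\rho^2))\}$ is a Laplace transform, so $H\le\rho^2(1-\rho^2)^{-1}I$. Hence $H(I+H)^{-1}H\le\rho^2H$.

Put $J=E[g\,(\partial_uv)^2]$ and $b=E[g\,\partial_u^2v]$. Since $E\partial_u^2g=-\rho^2\langle Ku,u\rangle$, we have

$$b=J+\rho^2\langle Ku,u\rangle.$$

Apply [T2] to the odd function $\partial_uv$, under the probability proportional to $g\,d\gamma$. This gives $J\le\rho^2b$. As $g\le1$,

$$\|\partial_uT_\rho f\|^2\le J\le\frac{\langle Ku,u\rangle}{1-\rho^2}.$$

Take $\rho^2=1-1/(2n)$. The derivatives of the homogeneous Hermite components of $f$ are mutually orthogonal, and $\rho^{2n}\ge1/2$. The lemma follows. □

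**Proof of Lemma 5.2.** Fix the coordinates $y$ outside $V$. In this proof $E_y$ denotes expectation over the coordinates in $V$. The slice $D\subset\mathbf R^V$ of the acceptance region is closed and convex, but it need not be symmetric. Put

$$a_y=1-\gamma(D),\qquad \tau_y=E_y\Big[f\cdot\sum_{j\in V}(Z_j^2-1)\Big].$$

These average over $y$ to $\alpha$ and $\tau_V$. If $a_y$ is 0 or 1, then $G=0$ and $\tau_y=0$. So suppose that $0<a_y<1$.

*Step 1: the boundary.* Let $\sigma$ be Gaussian surface measure on $\partial D$. Let $n(x)$ be the outer unit normal, and put $h(x)=\langle x,n(x)\rangle$. The divergence theorem gives $\tau_y=\int h\,d\sigma$.

Following Nazarov (2003), note that $(x,t)\mapsto x+tn(x)$ maps $\partial D\times(0,\infty)$ into the complement of $D$ and does not decrease distances. Therefore

$$\int\chi(h)\,d\sigma\le a_y,\qquad\text{where}\quad\chi(h)=\int_0^\infty e^{-ht-t^2/2}\,dt.$$

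We have $\chi(h)\ge1/(1+h)$ for $h\ge0$, and $\chi(h)\ge1+|h|$ for $h<0$. Hence $R-h\le2R^2\chi(h)$ for all real $h$ and all $R\ge1$. It follows that

$$R\,\sigma(\partial D)\le\tau_y+2R^2a_y,\qquad \int(h+R)\,d\sigma\le2\tau_y+2R^2a_y. \tag{A.1}$$

In particular, $\tau_y\ge-2a_y$.

Let $\pi$ be the projection on $\mathbf R^B$. Let $\mathsf n$ be a nonnegative, convex, positively homogeneous and lower semicontinuous function on $\mathbf R^B$. We claim that

$$E_y\,\mathsf n(G)\le\int\mathsf n(\pi n)\,d\sigma. \tag{A.2}$$

Indeed, the distributional gradient of $f$ on the slice is $n$ times the area measure of $\partial D$. Smooth $G$ further by $T^{V\setminus B}_{\rho'}$. The result is $\rho$ times the integral of $\pi n$ over $\partial D$ against a transition density that preserves $\gamma$. Jensen's inequality gives (A.2) for this smoothed field. Now let $\rho'\to1$ and use Fatou's lemma.

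Take $\mathsf n$ to be the Euclidean norm. Then (5.1), (A.1) and (A.2) prove part (a).

*Step 2: the lines.* Let $R^2=2\log(eq)$. We show that some set $\mathcal N$ of at most $e^q$ lines satisfies

$$E_y\operatorname{dist}(G,\mathcal N)^2\le C\sqrt{k/q}\,\big(\tau_y+2(R+1)^2a_y\big). \tag{A.3}$$

The last factor is at least $a_y$.

If $\gamma(D)<\Phi(-R)$, then $a_y\ge1/2$. The Hermite bound in (5.1), applied to $1_D$, gives

$$E_y|G|^2\le k\gamma(D)\le ke^{-R^2/2}\le\sqrt{k/q}.$$

So any single line will do.

Otherwise put $D'=D+(R+1)U_2$. By [T6], $\gamma(D')\ge\Phi(1)$. Thus $D'$ contains $U_2$, for if it did not, it would lie in a half-space of smaller measure. The gauge of $D'$ is therefore 1-Lipschitz. Its median is at most 1, so its mean is at most 2.

Let $\mathcal T$ be the projection on $\mathbf R^B$ of the polar of $D'$. It is compact and convex, contains $0$, and has Gaussian width at most 2. By [T5] it has an $\epsilon$-net of at most $e^q$ points, with $\epsilon=C/\sqrt q$. Let $\mathcal N$ consist of a line through each of these points, and let $\mathsf n$ be the gauge of $\mathcal T$. Then

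$$\operatorname{dist}(G,\mathcal N)\le\min\{\sqrt{2k},\ \epsilon\,\mathsf n(G)\}.$$

The support function of $D'$ at $n(x)$ is $h(x)+R+1$. So $\mathsf n(\pi n)\le h+R+1$. Now (A.2) and (A.1) give (A.3).

After doubling $C$, the lines in (A.3) can be taken to have rational directions. Enumerate all sets of at most $e^q$ such lines, and choose the first one that satisfies (A.3). This choice is measurable in $y$. Averaging over $y$ proves part (b). □

**Proof of Lemma 5.3.** We first make the sets of lines nested. Measure the distance between two lines by the sine of their angle, which is a metric. Let $\mathcal N_r'=\mathcal N_r$. For $i<r$, form $\mathcal N_i'$ by replacing each line of $\mathcal N_i$ with a nearest line of $\mathcal N'_{i+1}$.

Then $\mathcal N_i'\subset\mathcal N_{i+1}'$. Also $\mathcal N_i'$ has at most $e^{q_i}$ members and depends only on $X_{>i}$. By the triangle inequality,

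$$\operatorname{dist}(G,\mathcal N_i')\le2\operatorname{dist}(G,\mathcal N_i)+\operatorname{dist}(G,\mathcal N'_{i+1}).$$

Summing and applying the Cauchy-Schwarz inequality, we get

$$E\operatorname{dist}(G,\mathcal N_0')^2\le8\sum_i2^iE\operatorname{dist}(G,\mathcal N_i)^2. \tag{A.4}$$

Represent each line by a unit vector $u$, and write $Y_u=\langle\Pi G,u\rangle$. Put

$$M_i=\max_{u\in\mathcal N_i'}E(Y_u^2\mid X_{\ge i}).$$

Given $X_{>i}$, the set $\mathcal N_i'$ is fixed. Each $Y_u$ is then a polynomial of degree at most $m_i$ in $X_i$, with values in $L_2(X_{<i})$. Bound the maximum by an $\ell_s$ sum, with $s=2+q_i/m_i$, and use [T4]. This gives

$$E(M_i\mid X_{>i})\le e^{2m_i}(1+q_i/m_i)^{m_i}\max_{u\in\mathcal N_i'}E(Y_u^2\mid X_{>i}).$$

For $i<r$ the last maximum is at most $M_{i+1}$, by nesting. For $i=r$ it is at most $\delta$, because $\Pi G$ does not involve $X_{r+1}$. Hence $EM_0\le\delta e^{2\Delta}$.

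Finally, split $G$ into its projection on the nearest line of $\mathcal N_0'$ and a remainder. Then

$$\|\Pi G\|^2=E\langle\Pi G,G\rangle\le\|\Pi G\|\,\|\operatorname{dist}(G,\mathcal N_0')\|+\|G\|\,(EM_0)^{1/2}.$$

The inequality $xy\le(x^2+y^2)/2$ and (A.4) complete the proof. □

**Proof of Lemma 5.4.** Only those $\nu$ that are supported in the blocks contribute. Write $n_l=|\nu|_{B_l}$. The condition $\omega(\nu)\le c_0$ implies $n_l\le c_0L_l$ for every $l$. Assign $\nu$ to the first block $l$ that maximizes $2^ln_l$.

*Block 0.* This case arises only if $\alpha\le e^{-L_*}$, and then $L_0\le2\log(1/\alpha)$. The total degree of $\nu$ is at most $2n_0\le4c_0\log(1/\alpha)$. By [T4], for small $c_0$ these terms have total weight at most

$$3^{4c_0\log(1/\alpha)}\alpha^{3/2}\le\alpha^{5/4}\le\alpha e^{-L_*/4}. \tag{A.5}$$

*Blocks $l\ge1$.* For $k=2^r$, $r\ge0$, let $W_{l,k}$ be the weight of the terms assigned to $l$ that have $k/2<n_l\le k$. Put $\theta=k/L_l$. We need only consider $\theta\le2c_0$.

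For such terms, $n_{l+i}\le2^{-i}k$. In particular, they do not involve blocks beyond $l+r$. Their degree in $V_l$ is at most

$$\sum_{i\ge0}\min(2^ik,\ 2^{-i}L_l)\le4\sqrt\theta\,L_l .$$

Apply Lemma 5.3 to $G=G_{B_l,k}$ with the groups and degrees

$$X_0=V_l,\quad m_0=4\sqrt\theta L_l,\qquad X_i=B_{l+i},\quad m_i=2^{-i}k\quad(1\le i\le r).$$

Take $\mathcal N_i$ from Lemma 5.2(b), with $V=V_{l+i}$ and

$$q_i=64^i\,\theta^{-3}L_l,\qquad 0\le i\le r.$$

The derivatives of the terms counted in $W_{l,k}$ lie in the range of $\Pi$. Since $n_l>k/2$ and $\rho^{2n_l}\ge1/2$,

$$W_{l,k}\le\frac4k\,\|\Pi G\|^2. \tag{A.6}$$

We bound the two terms in Lemma 5.3 in turn.

For the first term, note that $\sqrt{kq_i}=8^iL_l/\theta$. Also $\theta\ge1/L_l$, so $q_i\le L_{l+i}^6$. The contribution to (A.6) is therefore at most

$$C\sum_i\frac{2^i}{\sqrt{kq_i}}\big(\tau_{V_{l+i}}+\alpha\log(eq_i)\big)\le C\theta\sum_i2^{-i}\,\frac{\tau_{V_{l+i}}+\alpha\log L_{l+i}}{L_{l+i}}.$$

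For fixed $l$, the values of $\theta$ sum to at most $4c_0$. Summing over $k$, $i$ and $l$ gives at most

$$C\sum_{m\ge1}\frac{\tau_{V_m}+\alpha\log L_m}{L_m}\le C\Theta+C\alpha\,\frac{\log L_*}{L_*}. \tag{A.7}$$

For the second term, the range of $\Pi$ has total degree at most $5\sqrt\theta L_l$. This is at most $L_l$ when $c_0$ is small. On $B_l$ we have $K\le e^{-L_l}I$. So Lemma 5.1 allows $\delta=8L_le^{-L_l}$. Next,

$$\frac{\Delta}{L_l}\le4\sqrt\theta\Big(1+\tfrac12\log(1+\theta^{-7/2})\Big)+\theta\sum_{i\ge1}2^{-i}\Big(1+\tfrac12\log(1+128^i\theta^{-4})\Big).$$

The right side is at most $C\sqrt\theta\log(e/\theta)$. We fix $c_0$ small enough that this is at most $1/8$.

By (5.1), $\|G\|\le\sqrt{k\alpha}$. Since $l\ge1$, we also have $e^{-L_l/4}\le\sqrt\alpha$. The contribution to (A.6) is thus at most

$$\frac Ck\,\sqrt{k\alpha}\,\sqrt{L_l}\;e^{-3L_l/8}\le C\alpha\sqrt{L_l/k}\;e^{-L_l/8}.$$

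Its sum over $k$ and $l$ is at most $C\alpha/L_*$. Together with (A.5) and (A.7), this proves the lemma. □

## References

[1] Abdalla, P., G. Paouris and R. Vershynin (2026), "On the Geometry of Gaussian Mean Shift Detection," arXiv:2611.14264.

[2] Bickel, P.J., Y. Ritov and T.M. Stoker (1998), "Testing and the Method of Sieves," working paper.

[3] Bickel, P.J., Y. Ritov and T.M. Stoker (2006), "Tailor-Made Tests for Goodness of Fit to Semiparametric Hypotheses," *Annals of Statistics*, 34, 721-741.

[4] Birnbaum, A. (1955), "Characterizations of Complete Classes of Tests of Some Multiparametric Hypotheses, with Applications to Likelihood Ratio Tests," *Annals of Mathematical Statistics*, 26, 21-36.

[5] Bobkov, S.G. (2011), "On Milman's Ellipsoids and M-Position of Convex Bodies," *Contemporary Mathematics*, 545, 23-33.

[6] Brascamp, H.J. and E.H. Lieb (1976), "On Extensions of the Brunn-Minkowski and Prékopa-Leindler Theorems, Including Inequalities for Log Concave Functions, and with an Application to the Diffusion Equation," *Journal of Functional Analysis*, 22, 366-389.

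[7] Cordero-Erausquelin, D., M. Fradelizi and B. Maurey (2004), "The (B) Conjecture for the Gaussian Measure of Dilates of Symmetric Convex Sets and Related Problems," *Journal of Functional Analysis*, 214, 410-427.

[8] De, A., S. Nadimpalli, R. O'Donnell and R.A. Servedio (2024), "Sparsifying Suprema of Gaussian Processes," preprint.

[9] De, A., S. Nadimpalli and R.A. Servedio (2022), "Convex Influences," *Innovations in Theoretical Computer Science*.

[10] Durbin, J. and M. Knott (1972), "Components of Cramér-von Mises Statistics I," *Journal of the Royal Statistical Society* B, 34, 290-307.

[11] Eldan, R. (2018), "Gaussian-Width Gradient Complexity, Reverse Log-Sobolev Inequalities and Nonlinear Large Deviations," *Geometric and Functional Analysis*, 28, 1548-1596.

[12] Escanciano, J.C. (2009), "On the Lack of Power of Omnibus Specification Tests," *Econometric Theory*, 25, 162-194.

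[13] Friedgut, E. (1998), "Boolean Functions with Low Average Sensitivity Depend on Few Coordinates," *Combinatorica*, 18, 27-35.

[14] Isaacson, S.L. (1951), "On the Theory of Unbiased Tests of Simple Statistical Hypotheses Specifying the Values of Two or More Parameters," *Annals of Mathematical Statistics*, 22, 217-234.

[15] Janson, S. (1997), *Gaussian Hilbert Spaces*, Cambridge University Press.

[16] Janssen, A. (1995), "Principal Component Decomposition of Non-Parametric Tests," *Probability Theory and Related Fields*, 101, 193-209.

[17] Janssen, A. (2000), "Global Power Functions of Goodness of Fit Tests," *Annals of Statistics*, 28, 239-253.

[18] Kahn, J., G. Kalai and N. Linial (1988), "The Influence of Variables on Boolean Functions," *29th Symposium on Foundations of Computer Science*, 68-80.

[19] Keller, N., E. Mossel and A. Sen (2012), "Geometric Influences," *Annals of Probability*, 40, 1135-1166.

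[20] Latała, R. and K. Oleszkiewicz (1999), "Gaussian Measures of Dilatations of Convex Symmetric Sets," *Annals of Probability*, 27, 1922-1938.

[21] Ledoux, M. and M. Talagrand (1991), *Probability in Banach Spaces*, Springer Verlag, Berlin.

[22] Milbrodt, H. and H. Strasser (1990), "On the Asymptotic Power of the Two-Sided Kolmogorov-Smirnov Test," *Journal of Statistical Planning and Inference*, 26, 1-23.

[23] Nadimpalli, S. (2026), "Optimal Sparsification of Gaussian Processes," preprint.

[24] Nazarov, F. (2003), "On the Maximal Perimeter of a Convex Set in $\mathbf R^n$ with Respect to a Gaussian Measure," *Lecture Notes in Mathematics*, 1807, 169-187.

[25] Neuhaus, G. (1976), "Asymptotic Power Properties of the Cramér-von Mises Test under Contiguous Alternatives," *Journal of Multivariate Analysis*, 6, 95-110.

[26] Talagrand, M. (1994), "On Russo's Approximate Zero-One Law," *Annals of Probability*, 22, 1576-1587.
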